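\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\Ss}{\mathcal{S}}
\DeclareMathOperator{\aco}{aco}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Safe Closed-loop Active Learning for Linear Systems: A Sharp Factor of Three for Small Adversarial Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
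\maketitle

\begin{abstract}
Adaptive predictive controllers learn from closed-loop data in order to remove the conservatism left by a short experiment. In this work, we study how much of it can be removed when the system is linear, the disturbance is bounded but otherwise arbitrary, and convex constraints must hold at every instant. We assume a robustly stabilizing gain whose disturbance tube fits in the constraint set scaled by $\theta<1/3$. First, a tube-based scheme is designed that solves one convex program per trial and stores a bounded number of samples. After logarithmically many trials, it executes any requested command that is feasible for the true system with the tube enlarged by a factor above three. Next, suppose that $\theta<1/10$ and that the tube is equally small relative to the region covered by the initial data and the disturbance-free constrained trajectories. We design an adaptive controller whose convex stage cost, at all but boundedly many instants, is no worse than the worst-case ultimate cost of any controller that knows the system. The comparison controller must meet the constraints under disturbances enlarged by a factor above $3/(1-10\theta)$, and its cost is evaluated under any enlargement above one. For a compact set of controllable systems, all assumptions can be met safely once the disturbance is small enough. Finally, we prove that no controller can reduce the factor three, and that a fixed factor requires a worst-case learning time exponential in the dimension.
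\end{abstract}

\section{Introduction}\label{sec:intro}
A controller designed from noisy data has to be robust against every system that explains those data. If the experiment covers only a small part of the operating range, the prediction error grows with the distance from the data, and many operating points are lost although the true system could reach them. Collecting data there would help, but going there is what the controller cannot certify. A basic question is therefore how far closed-loop learning can enlarge the operating range when the constraints may never be violated.

Active learning addresses the acquisition of informative data. For the open-loop stage, input design methods are available for exact data \cite{vanWaarde} and for bounded disturbances \cite{Shakouri,Wang}. For streaming data, samples can be selected by their effect on the set of admissible systems \cite{LiShi}. Feng \emph{et al.} \cite{Feng} combined the two stages. They design inputs until a robustly stabilizing gain is found, and then run a tube-based predictive controller that learns from selected samples. In their simulation, a reference that is missed at its first occurrence is tracked at the second. Their theorems on the closed-loop stage concern data selection, recursive feasibility, and boundedness, and do not say which references become trackable. That observation is the starting point of this work.

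The same question is open for robust adaptive predictive control in general \cite{Tanaskovic,Lorenzen}, including schemes that reward exploration \cite{Parsi}. The admissible set is known to shrink to a point under persistent excitation and random disturbances that approach their bound \cite{Lu,LiYu}. Guarantees on safe exploration and regret also rely on random noise \cite{Sui,Dean,Prajapat,Hutchinson}. Safe data collection has further been studied through conic optimization \cite{Ahmadi} and learning reference governors \cite{Liu}, and information-theoretic obstructions are given in \cite{Saligrama}. For arbitrary bounded disturbances, the system cannot be identified exactly \cite{Tse}. Good asymptotic performance can still be obtained by switching among unfalsified models \cite{Sokolov,HoLe}, but constraints may then be violated during learning. To our knowledge, the price of enforcing them throughout has not been determined.

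In this work, we measure this price by the factor by which the disturbance of a \emph{known} system must be enlarged to make it equally hard to control. Three difficulties arise. First, the disturbance can hide model errors and can push the state away from informative regions. Second, a controller must be certified for disturbances that never occur during learning. Third, cost minimization alone can stop learning altogether (Section \ref{sec:examples}). The main contributions are as follows.
\begin{enumerate}
\item Given a robustly stabilizing gain whose tube has relative size $\theta<1/3$ (Assumption \ref{as:tube}), we design a convex, model-free predictive scheme. Every requested command that is feasible for the true system with a tube enlarged by a given factor above three is executed after logarithmically many trials. The bound does not involve the dimension (Theorem \ref{thm:request}).
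\item If the tube is also covered, with $\theta<1/10$, by the initial data and the disturbance-free constrained trajectories (Assumption \ref{as:cover}), a finite safe exploration yields a universally informative dataset. Every constraint-satisfying controller for the true system with a disturbance enlarged by a given factor above $3/(1-10\theta)$ retains its guarantees on all admissible systems (Theorem \ref{thm:explore}). Only the constraints need this factor: a convex ultimate cost is matched with a factor arbitrarily close to one (Theorem \ref{thm:main}). For controllable systems in a known compact set and small disturbances, no initial gain or data are needed (Corollary \ref{cor:scratch}).
\item The factor three cannot be reduced by any controller, and the trial-by-trial bound of Theorem \ref{thm:request} is optimal as its selection threshold tends to one (Theorem \ref{thm:three}). For a fixed factor, the learning time in Theorem \ref{thm:main} must be exponential in the dimension in the worst case (Theorem \ref{thm:time}).
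\end{enumerate}
The algorithms in the second item are not claimed to be computationally efficient.

Several ingredients have earlier counterparts. Convex hulls of recorded data are used for control in \cite{Rosolia,HoDoyle}. Scaling an action toward a safe one is common in constrained bandits \cite{Pacchiano}. Selecting the unfalsified model with the best guaranteed cost is due to Sokolov \cite{Sokolov}, and interpolation between invariant sets is standard \cite{Blanchini}. The proof of Theorem \ref{thm:time} adapts the hidden-direction argument of \cite{Du,Lattimore}.

Section \ref{sec:prelim} collects preliminaries, and Section \ref{sec:problem} states three problems. They are solved in Sections \ref{sec:request}--\ref{sec:limits}. Examples follow in Section \ref{sec:examples}.

\emph{Notation:} The Minkowski sum is denoted by $\oplus$, and $\aco\Ss$ is the closed convex hull of $\Ss\cup(-\Ss)$. A \emph{symmetric body} is a compact convex set $\Ss=-\Ss$ with nonempty interior, and $\|\cdot\|_\Ss$ is the norm with unit ball $\Ss$. For $h=(x,u)$, we write $\Pi h:=x$. We use the cancellation law: for nonempty compact convex sets, $\Ss_1\oplus\Ss\subseteq\Ss_2\oplus\Ss$ implies $\Ss_1\subseteq\Ss_2$, as is seen from support functions.

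\section{Preliminaries}\label{sec:prelim}
We consider the system
\begin{equation}\label{eq:sys}
x(k+1)=\mathcal{A}x(k)+\mathcal{B}u(k)+w(k),\quad w(k)\in\W,
\end{equation}
where $x(k)\in\mathbb{R}^{n_x}$ is measured, $u(k)\in\mathbb{R}^{n_u}$, $\Delta_r:=[\mathcal{A}\ \mathcal{B}]$ is unknown, and $\W$ is a known symmetric body. The disturbance may depend on the entire past and on the current input. The pair $h(k):=(x(k),u(k))$ must satisfy
\begin{equation}\label{eq:con}
h(k)\in\Z,\quad k\ge0,
\end{equation}
where $\Z$ is compact and convex and has the origin in its interior.

\subsection{Admissible Systems and Data Hulls}
A \emph{sample} is a vector $p=(h,x^+)\in\mathbb{R}^{n_p}$, where $n_p:=2n_x+n_u$. Its residual for $\Delta=[A\ B]$ is $r_\Delta(p):=x^+-\Delta h$.

The open-loop stage provides a finite dataset $\D_0$ whose vectors $h$ span $\mathbb{R}^{n_x+n_u}$. It also provides a compact set $\C_0\ni\Delta_r$ such that $r_\Delta(\D_0)\subseteq\W$ for all $\Delta\in\C_0$. This may be the set of all systems that explain the data, or its intersection with prior knowledge. Conversely, every compact prior $\C_0$ fits this description: fix $\Delta_0\in\C_0$ and use artificial samples $(h,\Delta_0h)$ with small $h$.

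For a dataset $\D\supseteq\D_0$ obtained by adding samples of \eqref{eq:sys}, define
\begin{align*}
\C&:=\{\Delta\in\C_0\mid r_\Delta(\D)\subseteq\W\},\\
\Hh&:=\aco\{h\mid(h,x^+)\in\D\},\\
\G&:=\aco\big(\D\cup(\{0\}\times\W)\big).
\end{align*}
We call the elements of $\C$ \emph{admissible systems}. The set $\Hh$ is the projection of $\G$ onto the $h$ coordinates. For $\D=\D_0$, we write $\Hh_0$ and $\G_0$.

\begin{lemma}\label{lem:hull}
For all $\Delta\in\C$ and $p=(h,x^+)$, the following statements hold.
\begin{enumerate}
\item $r_\Delta(\G)\subseteq\W$.
\item $(\Delta-\Delta_r)\Hh\subseteq2\W$.
\item $\G$ is a symmetric body, and $\|p\|_\G\le2\|h\|_\Hh+\|r_{\Delta_r}(p)\|_\W$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The linear map $r_\Delta$ sends the generators of $\G$ into $\W$, which proves the first statement. The second follows from $(\Delta-\Delta_r)h=r_{\Delta_r}(p)-r_\Delta(p)$. For the third, write $h=\sum_ig_ih_i$ with $p_i=(h_i,x_i^+)\in\D$ and $\sum_i|g_i|=\|h\|_\Hh$. Then
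\[
p=\textstyle\sum_ig_ip_i+\big(0,\ r_{\Delta_r}(p)-\sum_ig_ir_{\Delta_r}(p_i)\big),
\]
which gives the bound and shows that $\G$ spans $\mathbb{R}^{n_p}$.
\end{IEEEproof}

We fix a number $R$ and an integer $\Omega$, both known, such that
\begin{equation}\label{eq:R}
\Z\subseteq R\Hh_0,\qquad \Pi\Z\subseteq\Omega\W.
\end{equation}
Without further learning, Lemma \ref{lem:hull} bounds the one-step prediction error on $\Z$ only by $(1+2R)\W$, and $R$ can be arbitrarily large.

\subsection{Tubes}
As in \cite{Feng}, the closed-loop stage starts once a robustly stabilizing gain is available.

\begin{assumption}\label{as:tube}
A gain $K$, a symmetric body $\E\ni x(0)$, and a number $\theta\in(0,1/3)$ are known such that
\begin{gather}
(A+BK)\E\oplus\W\subseteq\E,\quad\forall\,[A\ B]\in\C_0,\label{eq:rpi}\\
\F:=\{(e,Ke)\mid e\in\E\}\subseteq\theta\Z.\label{eq:theta}
\end{gather}
\end{assumption}

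A common quadratic Lyapunov function, such as the one in \cite[Lemma 11]{Feng}, gives an ellipsoid satisfying \eqref{eq:rpi}. Note that $\E$ accounts only for the disturbance, and not for the model error along a nominal trajectory.

Any sequence $h_i=(x_i,u_i)$ can be read as a trajectory of the true system, with \emph{commands} $u_i-Kx_i$ and disturbances $x_{i+1}-\Delta_rh_i$. Let $A_K:=\mathcal{A}+\mathcal{B}K$.

\begin{lemma}\label{lem:tube}
Under Assumption \ref{as:tube}, the following statements hold.
\begin{enumerate}
\item Let $h_i$ and $h_i'$ have the same commands. If their initial states differ by an element of $t\E$ and their disturbances by elements of $t\W$, then $h_i-h_i'\in t\F$ for all $i$.
\item $\W\subseteq\E$ and $A_K\E\subseteq(1-1/\Omega)\E$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The state difference satisfies $e_{i+1}\in A_Ke_i\oplus t\W$, so it stays in $t\E$ by \eqref{eq:rpi}. The inclusion $\W\subseteq\E$ also follows from \eqref{eq:rpi}. Finally, $\E\subseteq\Pi\Z\subseteq\Omega\W$ gives $A_K\E\oplus\Omega^{-1}\E\subseteq\E$, and the cancellation law applies.
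\end{IEEEproof}

\section{Problem Formulation}\label{sec:problem}
A \emph{controller} is any causal map from measured states to inputs. It is \emph{safe} if it ensures \eqref{eq:con} for every system in $\C_0$ and all disturbances in $\W$. We compare safe controllers with two benchmarks that know $\Delta_r$.

The first is tube-based predictive control \cite{Mayne}. For a command sequence $v=(v_0,\dots,v_{N-1})$, let $h_i^v$ be the response of the true system to $u_i=Kx_i+v_i$ with zero initial state and zero disturbance. We call $v$ \emph{$\gamma$-feasible} if
\begin{equation}\label{eq:feasible}
h_i^v\oplus\gamma\F\subseteq\Z,\quad 0\le i<N.
\end{equation}
This is the usual constraint tightening for the disturbance set $\gamma\W$.

The second benchmark allows arbitrary controllers. For a convex stage cost $l:\mathbb{R}^{n_x+n_u}\to\mathbb{R}$ and $0<\beta\le\gamma$, define
\begin{equation}\label{eq:J}
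J(\gamma,\beta):=\inf_\pi\ \sup_{w(\cdot)\in\beta\W}\ \limsup_{k\to\infty}\,l(h(k)).
\end{equation}
Here the true system starts at the origin, and $\pi$ ranges over all controllers that keep it in $\Z$ for all disturbances in $\gamma\W$. If there are none, $J(\gamma,\beta):=\infty$. This value does not depend on $\C_0$, $\D_0$, $K$, or $\E$, and $J(1,1)$ is the best ultimate cost for the known system.

\begin{problem}\label{pr:request}
Design a safe predictive scheme that stores a bounded number of samples and learns to execute $\gamma$-feasible commands, with $\gamma$ independent of $R$ and of the dimension.
\end{problem}
\begin{problem}\label{pr:all}
Design a safe controller that achieves $l(h(k))\le J(\gamma,\beta)$ after a bounded number of exceptions, with $\gamma$ and $\beta$ as small as possible.
\end{problem}
\begin{problem}\label{pr:limit}
Find lower bounds on $\gamma$ and on the learning time that hold for every safe controller.
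\end{problem}

\section{Closed-loop Learning of Requested Commands}\label{sec:request}
This section solves Problem \ref{pr:request}. We first give the learning criterion, and then a predictor that uses $\G$ in place of a model.

\subsection{Learning Criterion}
Fix a threshold $\rho$ with $1<\rho<1/(3\theta)$. A closed-loop sample $p$ is added to $\D$ if and only if
\begin{equation}\label{eq:criterion}
p\notin\rho\G.
\end{equation}

\begin{lemma}\label{lem:count}
As long as \eqref{eq:con} holds, criterion \eqref{eq:criterion} selects at most
\begin{equation}\label{eq:M}
M:=c_\rho\,n_p\ln(2R+1)
\end{equation}
samples, where $c_\rho:=2$ if $\rho^2\ge8n_p$ and $c_\rho:=(1-1/\rho)^{-n_p}$ otherwise.
\end{lemma}

The proof is given in the Appendix.

\subsection{Certified Commands}
Choose positive integers $N_1$ and $N_0$ with $(1-1/\Omega)^{N_0}\Omega\le\rho-1$, and let $N:=N_1+N_0$. From now on, all command sequences have length $N$ and satisfy $v_i=0$ for $i\ge N_1$. A \emph{trial} of $v$ applies $u_i=Kx_i+v_i$ for $N$ steps and tests each sample with \eqref{eq:criterion}.

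\begin{definition}\label{def:cert}
For $t\ge0$, a \emph{$t$-trajectory} of $v$ is a sequence $\bar x_0,\dots,\bar x_N$ such that, with $\bar h_i:=(\bar x_i,K\bar x_i+v_i)$,
\begin{equation}\label{eq:ttraj}
\bar x_0\in t\E,\qquad(\bar h_i,\bar x_{i+1})\in t\G,\quad0\le i<N.
\end{equation}
The sequence $v$ is \emph{certified} if, for some $t\ge0$, it has a $t$-trajectory with
\begin{equation}\label{eq:cert}
\bar h_i\oplus(\rho+t)\F\subseteq\Z,\quad0\le i<N.
\end{equation}
\end{definition}

A $t$-trajectory is also a $t'$-trajectory for $t'\ge t$, and it remains one when samples are added. Multiplying it by $s\ge0$ gives an $st$-trajectory of $sv$. By Lemma \ref{lem:hull}, its disturbances lie in $t\W$, so Lemma \ref{lem:tube} yields
\begin{equation}\label{eq:close}
\bar h_i-h_i^v\in t\F.
\end{equation}

\begin{lemma}\label{lem:trial}
Suppose that a trial of a certified $v$ starts in $\rho\E$. Then it satisfies \eqref{eq:con} and ends in $\rho\E$. After the trial, $v$ has a $\rho$-trajectory.
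\end{lemma}
\begin{IEEEproof}
Compare the measured trajectory with the one in \eqref{eq:cert}. The initial states differ by an element of $(\rho+t)\E$, and the disturbances by elements of $(1+t)\W$. Hence $h_i\in\bar h_i\oplus(\rho+t)\F\subseteq\Z$. In particular, $x_{N_1}\in\Omega\W\subseteq\Omega\E$. The remaining commands vanish, so $x_N\in A_K^{N_0}x_{N_1}\oplus\E\subseteq\rho\E$. Finally, each sample of the trial either was in $\rho\G$ or has been stored. The measured trajectory is therefore a $\rho$-trajectory.
\end{IEEEproof}

The last property is the reason for predicting with $\G$: a measured trajectory becomes a prediction, whatever the disturbance was. For a requested $v$, define
\begin{equation}\label{eq:scale}
s(v):=\max\{s\in[0,1]\mid sv\text{ is certified}\}.
\end{equation}
The constraints are jointly convex in $(s,t,\bar x)$, and they define a compact set that contains zero. If $\W$, $\E$, and $\Z$ are polytopes, both \eqref{eq:criterion} and \eqref{eq:scale} are linear programs. The resulting scheme is Algorithm \ref{alg:request}.

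\begin{algorithm}[t]
\caption{Learning Requested Commands}\label{alg:request}
\begin{algorithmic}[1]
\FOR{each requested command sequence $v$}
\STATE compute $s(v)$ by \eqref{eq:scale}
\STATE run a trial of $s(v)v$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Growth of the Certified Set}
For $\gamma\in[0,1/\theta]$, define
\begin{equation}\label{eq:Phi}
\Phi(y):=\frac{2\theta\rho y+1-\gamma\theta}{1-\theta\rho}=y_\infty+q(y-y_\infty),
\end{equation}
where
\[
q:=\frac{2\theta\rho}{1-\theta\rho}<1,\qquad y_\infty:=\frac{1-\gamma\theta}{1-3\theta\rho}.
\]
Note that $y_\infty<1$ if and only if $\gamma>3\rho$. For a $\gamma$-feasible $v$, let $R_v:=\max_i\|h_i^v\|_{\Hh_0}\le R$.

\begin{lemma}\label{lem:growth}
Let $v\ne0$ be $\gamma$-feasible, with $\gamma\in[0,1/\theta]$.
\begin{enumerate}
\item If $y=R_v$, or if $v$ has a $\rho y$-trajectory, then $s(v)\ge1/\max\{1,\Phi(y)\}$.
\item If $\gamma>3\rho$ and $s(v)v$ has a $\rho$-trajectory, then $s(v)=1$.
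\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $s:=1/\max\{1,\Phi(y)\}$. The inequality $s\Phi(y)\le1$ is equivalent to $\rho+2s\rho y\le s\gamma+(1-s)/\theta$. By \eqref{eq:theta} and \eqref{eq:feasible},
\begin{align}
sh_i^v\oplus(\rho+2s\rho y)\F&\subseteq s(h_i^v\oplus\gamma\F)\oplus(1-s)\theta^{-1}\F\nonumber\\
&\subseteq\Z.\label{eq:budget}
\end{align}
If $y=R_v$, Lemma \ref{lem:hull} shows that $sh^v$ is a $2sy$-trajectory of $sv$, and \eqref{eq:budget} implies \eqref{eq:cert}. In the other case, multiplying the given trajectory by $s$ gives a $t$-trajectory of $sv$ with $t=s\rho y$. It lies in $sh_i^v\oplus t\F$ by \eqref{eq:close}, and again \eqref{eq:budget} implies \eqref{eq:cert}.

For the second statement, the first one gives $s(v)>0$. With $y:=1/s(v)$, the sequence $v$ has a $\rho y$-trajectory, so $y\le\max\{1,\Phi(y)\}$. If $y>1$, then $y>y_\infty$ and $\Phi(y)<y$, which is a contradiction.
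\end{IEEEproof}

The second statement also holds for $v=0$, and for $\gamma>1/\theta$, since $\gamma$ can then be reduced to $1/\theta>3\rho$.

\begin{theorem}\label{thm:request}
Let Assumption \ref{as:tube} hold and $1<\rho<1/(3\theta)$. For all requests and all disturbances in $\W$, Algorithm \ref{alg:request} has the following properties.
\begin{enumerate}
\item It satisfies \eqref{eq:con} and stores at most $M$ closed-loop samples.
\item Let $v\ne0$ be $\gamma$-feasible, with $\gamma\in[0,1/\theta]$, and let $s_j$ be the scale used at its $j$th request, $j\ge1$. Then
\begin{equation}\label{eq:curve}
1/s_j\le\max\{1,\ y_\infty+q^j(R_v-y_\infty)\}.
\end{equation}
If $\gamma>3\rho$, then $s_j=1$ whenever
\[
j\ge\frac{1}{\ln(1/q)}\ln\frac{R}{(\gamma-3\rho)\theta}.
\]
\item Among all requests that are $\gamma$-feasible for some $\gamma>3\rho$, at most $M$ are executed with a scale below one.
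\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The first statement follows from Lemmas \ref{lem:count} and \ref{lem:trial}.

For the second, let $y_j:=y_\infty+q^j(R_v-y_\infty)$, so that $y_{j+1}=\Phi(y_j)$. Lemma \ref{lem:growth} with $y=R_v$ gives \eqref{eq:curve} for $j=1$. Assume it for $j$. If $s_j=1$, then $v$ stays certified. Otherwise $1/s_j\le y_j$, and after the trial $v$ has a $\rho y_j$-trajectory by Lemma \ref{lem:trial}. Lemma \ref{lem:growth} then gives \eqref{eq:curve} for $j+1$. The last claim follows from $y_j\le y_\infty+q^jR$ and $1-y_\infty\ge(\gamma-3\rho)\theta$.

For the third, suppose that the trial for such a request stores no sample. By Lemma \ref{lem:trial}, $s(v)v$ has a $\rho$-trajectory for the unchanged dataset, so $s(v)=1$ by Lemma \ref{lem:growth}. Hence each attenuated request stores a sample.
\end{IEEEproof}

\begin{remark}
Any $\gamma>3$ is covered by taking $\rho$ close to one. The three tubes have different origins. The measured response can lie one tube away from the true nominal response. Another admissible system can explain the same measurement with the opposite disturbance, which adds a second tube. The third is needed for the disturbance of the next trial.
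\end{remark}

\section{Active Exploration and Adaptive Control}\label{sec:all}
We now turn to Problem \ref{pr:all}. Neither the best input nor the best feedback law is known, and the latter may be nonlinear and unrelated to $K$. The design has two phases, exploration and adaptation.

\subsection{Learning a Universally Informative Dataset}
For $\gamma\ge0$, let $\Rr_\gamma$ be the set of pairs $h(k)$ on all infinite trajectories of the true system that start in $\gamma\E$, have disturbances in $\gamma\W$, and satisfy \eqref{eq:con}. In particular, $\Rr_0$ comes from disturbance-free trajectories that start at the origin.

\begin{assumption}\label{as:cover}
$\F\subseteq\theta\aco(\Hh_0\cup\Rr_0)$.
\end{assumption}

Thus every direction in which the disturbance moves the system must be covered either by the initial data or by the inputs. A sufficient condition that can be checked from the data is $\F\subseteq\theta\Hh_0$. If $(\mathcal{A},\mathcal{B})$ is controllable, then $\Rr_0$ is a neighborhood of the origin, and the assumption holds for every sufficiently small tube. It is not needed for safety, but Section \ref{sec:examples} shows that it cannot be dropped from the performance results.

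Algorithm \ref{alg:explore} runs the certified commands whose outcome the data cannot yet reproduce.

\begin{algorithm}[t]
\caption{Phase of Exploration}\label{alg:explore}
\begin{algorithmic}[1]
\STATE set $N_1\leftarrow2\Omega$
\WHILE{some certified $v$ has no $\rho$-trajectory}
\STATE run a trial of such a $v$
\ENDWHILE
\STATE \textbf{return} $\C^\star\leftarrow\C$, $\Hh^\star\leftarrow\Hh$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:explore}
Let Assumption \ref{as:tube} hold and $1<\rho<1/(10\theta)$. Then Algorithm \ref{alg:explore} satisfies \eqref{eq:con} and stops in $\rho\E$ after at most $M$ trials. If Assumption \ref{as:cover} also holds, the following statements are true.
\begin{enumerate}
\item For every $\gamma\ge0$,
\begin{equation}\label{eq:cover}
\Rr_\gamma\subseteq\mu_\gamma\Hh^\star,\qquad\mu_\gamma:=\frac{\rho(1+2\gamma\theta)}{1-6\rho\theta}.
\end{equation}
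\item If $\beta\ge1$ and
\begin{equation}\label{eq:gamma}
\gamma(1-10\rho\theta)\ge\beta+2\rho,
\end{equation}
then $\Delta h\oplus\beta\W\subseteq\Delta_rh\oplus\gamma\W$ for all $\Delta\in\C^\star$ and $h\in\Rr_\gamma$.
\item Let \eqref{eq:gamma} hold with $\beta=1$. Suppose that a controller keeps the true system in $\Z$, from an initial state in $\gamma\E$, for all disturbances in $\gamma\W$. Then each trajectory that it generates from this state with a system in $\C^\star$ and disturbances in $\W$ is also generated with the true system and disturbances in $\gamma\W$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
By Lemma \ref{lem:trial}, each trial satisfies \eqref{eq:con}, ends in $\rho\E$, and gives its command sequence a $\rho$-trajectory. It must therefore store a sample, and Lemma \ref{lem:count} bounds the number of trials.

We prove the first statement in three steps. Consider the final dataset, and let $v$ be $\gamma_1$-feasible for some $\gamma_1>3\rho$. The sequence $s(v)v$ is certified, so it has a $\rho$-trajectory by the stopping rule. Lemma \ref{lem:growth} gives $s(v)=1$. Then \eqref{eq:ttraj} and \eqref{eq:close} imply
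\begin{equation}\label{eq:step1}
h_i^v\in\rho\Hh^\star\oplus\rho\F.
\end{equation}

Next, we cover $\Rr_0$. Take a point $h(k)$ on a trajectory defining $\Rr_0$, and extend the trajectory by zero to negative times. Let
\[
\tilde h_i:=c_i\,h(k-\Omega+i),\quad c_i:=\max\{0,1-|i-\Omega|/\Omega\}.
\]
Then $\tilde h_i\in\Z$, $\tilde h_0=0$, $\tilde h_\Omega=h(k)$, and $\tilde h_i=0$ for $i\ge2\Omega$. The disturbances of this sequence are $(c_{i+1}-c_i)\,x(k-\Omega+i+1)$, and they lie in $\W$ by \eqref{eq:R}. Its commands $v$ therefore satisfy $h_i^v\in\tilde h_i\oplus\F\subseteq(1+\theta)\Z$.

Let $a_0:=(1-3\rho\theta)/(1+\theta)$. For $0<a<a_0$, the sequence $av$ is $\gamma_1$-feasible with $\gamma_1=(1-a-a\theta)/\theta>3\rho$. Applying \eqref{eq:step1} at $i=\Omega$ and letting $a\to a_0$, we obtain
\begin{equation}\label{eq:step2}
a_0\Rr_0\subseteq\rho\Hh^\star\oplus(\rho+a_0)\F.
\end{equation}
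Let $\mu$ be the supremum of $\|\cdot\|_{\Hh^\star}$ on the bounded set $\Hh_0\cup\Rr_0$. Assumption \ref{as:cover} gives $\F\subseteq\theta\mu\Hh^\star$. Since $\Hh_0\subseteq\Hh^\star$, either $\mu\le1$, or \eqref{eq:step2} yields $a_0\mu\le\rho+(\rho+a_0)\theta\mu$. Moreover,
\[
a_0(1-\theta)-\rho\theta\ge(1-3\rho\theta)(1-2\theta)-\rho\theta\ge1-6\rho\theta.
\]
In both cases, $\mu\le\rho/(1-6\rho\theta)$.

Finally, take a trajectory defining $\Rr_\gamma$, and apply its commands with zero initial state and zero disturbance. By Lemma \ref{lem:tube}, the new trajectory differs from the old one by elements of $\gamma\F$, so it stays in $(1+\gamma\theta)\Z$. By linearity,
\begin{equation}\label{eq:step3}
\Rr_\gamma\subseteq(1+\gamma\theta)\Rr_0\oplus\gamma\F\subseteq(1+2\gamma\theta)\mu\Hh^\star,
\end{equation}
which proves \eqref{eq:cover}.

For the second statement, \eqref{eq:gamma} gives
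\[
\gamma-2\mu_\gamma=\frac{\gamma(1-10\rho\theta)-2\rho}{1-6\rho\theta}\ge\beta,
\]
while Lemma \ref{lem:hull} and \eqref{eq:cover} give $(\Delta-\Delta_r)h\in2\mu_\gamma\W$.

The third statement follows by induction. Suppose that the trajectory up to $h(k)$ is generated with the true system and disturbances in $\gamma\W$. It can be continued in this way inside $\Z$, so $h(k)\in\Rr_\gamma$. The second statement then gives $x(k+1)\in\Delta_rh(k)\oplus\gamma\W$.
\end{IEEEproof}

By the third statement, one dataset serves every specification that can be met for the true system under \eqref{eq:con} and disturbances in $\gamma\W$. The key step is \eqref{eq:step3}. The response of any controller to a disturbance, minus the response of the gain $K$ to the same disturbance, is a disturbance-free trajectory. It can therefore be rehearsed even if that disturbance never occurs.

\begin{remark}
The accuracy of $\C^\star$ is nearly optimal for each individual system. Let $\mathcal{N}:=\{D\mid D\Rr_1\subseteq2\W\}$. Lemma \ref{lem:hull} and \eqref{eq:cover} give $\C^\star\subseteq\Delta_r\oplus\mu_1\mathcal{N}$, and $\mu_1\to1$ as $\rho\to1$ and $\theta\to0$. Conversely, take $D\in\mathcal{N}$ and any controller that ensures \eqref{eq:con} for the true system, even one that knows it. Its pairs lie in $\Rr_1$, so the disturbance $w(k)=Dh(k)/2$ lies in $\W$. Under this disturbance, no closed-loop sample ever falsifies $\Delta_r+D$.
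\end{remark}

\subsection{Constraint Satisfaction and Performance}
Fix $\beta\in(\rho,2\rho]$. A set $\Ss\subseteq\Z$ is \emph{invariant for} $\Delta$ if
\[
\Delta\Ss\oplus\beta\W\subseteq\Pi\Ss.
\]
This property is preserved by unions, closed convex hulls, and convex combinations of sets. Hence there is a largest set $\Q\subseteq\Z$ that is invariant for all $\Delta\in\C^\star$, and it is compact and convex. Since $\beta\theta<1$, it contains $\beta\F$ by Assumption \ref{as:tube}.

Safety will follow from staying in $\Q$. Inside $\Q$, the controller relies on the most favorable admissible system:
\begin{equation}\label{eq:select}
\min_{\hat\Delta,\hat\Q}\ \max_{h\in\hat\Q}\,l(h),
\end{equation}
where $\hat\Delta\in\C$, and $\hat\Q\subseteq\Q$ is nonempty, compact, convex, and invariant for $\hat\Delta$. The choice $\hat\Q=\Q$ is feasible. The minimum is attained, because the feasible pairs form a compact set by the Blaschke selection theorem and the objective is continuous. Algorithm \ref{alg:adapt} moves from $\Q$ to $\hat\Q$ in $N_2:=\lceil2\Omega/(\beta-\rho)\rceil$ steps.

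\begin{algorithm}[t]
\caption{Phase of Adaptation}\label{alg:adapt}
\begin{algorithmic}[1]
\STATE solve \eqref{eq:select} and set $a\leftarrow1$
\LOOP
\STATE apply $u$ with $(x,u)\in\Q_a:=a\Q\oplus(1-a)\hat\Q$
\IF{the new sample satisfies \eqref{eq:criterion}}
\STATE store it, solve \eqref{eq:select}, and set $a\leftarrow1$
\ELSE
\STATE set $a\leftarrow\max\{0,a-1/N_2\}$
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:tube} hold, $1<\rho<1/(10\theta)$, and $\rho<\beta\le2\rho$. Run Algorithm \ref{alg:explore} and then Algorithm \ref{alg:adapt}. For all disturbances in $\W$, the following statements hold.
\begin{enumerate}
\item An input exists at every instant, \eqref{eq:con} is satisfied, and at most $M$ closed-loop samples are stored.
\item If Assumption \ref{as:cover} and \eqref{eq:gamma} hold, then
\[
l(h(k))\le J(\gamma,\beta)
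\]
at all but at most $(M+1)\max\{N,N_2\}$ instants.
\end{enumerate}
In particular, if $\theta<1/10$, the second statement applies to every $\gamma>3/(1-10\theta)$, with $\beta>1$ arbitrarily close to one.
\end{theorem}
\begin{IEEEproof}
We show that $x\in\Pi\Q_a$ at every step of Algorithm \ref{alg:adapt}. Initially, $a=1$ and $x\in\rho\E\subseteq\Pi\Q$. Suppose that $h\in\Q_a\subseteq\Q$ is applied. Since $\Delta_r\in\C^\star$, the next state $x^+$ lies in $\Pi\Q$. This settles the case in which the sample is stored.

Otherwise, the sample lies in $\rho\G$, and Lemma \ref{lem:hull} gives $x^+\in\hat\Delta h\oplus\rho\W$. Both $\Q$ and $\hat\Q$ are invariant for $\hat\Delta$, and hence so is $\Q_a$. Let $a'$ be the next value of $a$. Any two points of $\Pi\Z$ differ by an element of $2\Omega\W$, so
\[
x^+\oplus(\beta-\rho)\W\subseteq\Pi\Q_a\subseteq\Pi\Q_{a'}\oplus2\Omega(a-a')\W.
\]
Since $2\Omega(a-a')\le\beta-\rho$, the cancellation law gives $x^+\in\Pi\Q_{a'}$. Together with Theorem \ref{thm:explore} and Lemma \ref{lem:count}, this proves the first statement.

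For the second statement, we may assume that $J(\gamma,\beta)$ is finite. We first show that the value of \eqref{eq:select} never exceeds it. Take $J'>J(\gamma,\beta)$ and a controller $\pi$ in \eqref{eq:J} whose cost is below $J'$. Let $\Ss\subseteq\Rr_\gamma$ be the set of pairs that $\pi$ generates on the true system under disturbances in $\gamma\W$. Then $\Delta_r\Ss\oplus\gamma\W\subseteq\Pi\Ss$. By the second statement of Theorem \ref{thm:explore}, $\Ss$ is invariant for all $\Delta\in\C^\star$. Thus $\Ss\subseteq\Q$.

There is a finite disturbance sequence in $\beta\W$ after which $\pi$ keeps $l\le J'$ for every continuation in $\beta\W$. Indeed, otherwise every finite sequence could be extended to a later instant with $l>J'$. Repeating this would give $\limsup_kl(h(k))\ge J'$, contrary to the choice of $\pi$. Let $\Ss'$ be the set of pairs generated after this finite sequence by all such continuations. It is invariant for $\Delta_r$, and $\Ss'\subseteq\Ss\subseteq\Q$ because $\beta\le\gamma$. Its closed convex hull, together with $\hat\Delta=\Delta_r$, is feasible in \eqref{eq:select} at all times. Since $l$ is convex and continuous, the value is at most $J'$. Now let $J'\downarrow J(\gamma,\beta)$.

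Consequently, $l(h(k))\le J(\gamma,\beta)$ whenever $a=0$. If the exploration stores $M_1$ samples, it lasts at most $M_1N$ steps, and \eqref{eq:select} is solved at most $M-M_1+1$ times. Each solution is used for at most $N_2$ instants with $a>0$. This gives the stated count. Finally, if $\gamma>3/(1-10\theta)$, then \eqref{eq:gamma} holds for $\rho$ and $\beta$ close enough to one.
\end{IEEEproof}

For small disturbances, the open-loop stage can itself be carried out within the constraints. The next result is proved in the Appendix.

\begin{corollary}\label{cor:scratch}
Let $\mathcal{P}$ be a compact set of controllable pairs, let $\W_1$ be a symmetric body, and let $\gamma>3$ and $1<\beta\le\gamma$. There is $\bar w_0>0$ with the following property. If $\W=\bar w\W_1$ with $0<\bar w\le\bar w_0$ and $x(0)=0$, then a single controller satisfies \eqref{eq:con} for every true system in $\mathcal{P}$ and all disturbances in $\W$, and achieves $l(h(k))\le J(\gamma,\beta)$ at all but finitely many instants.
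\end{corollary}

\begin{remark}
Theorems \ref{thm:explore} and \ref{thm:main} bound samples and time steps, not computation. The stopping rule of Algorithm \ref{alg:explore} is a containment test between two convex sets, $\Q$ is a maximal invariant set, and \eqref{eq:select} is nonconvex.
\end{remark}

\section{Limits of Safe Learning}\label{sec:limits}
This section solves Problem \ref{pr:limit}. The bounds hold for controllers with unlimited memory and computation.

\subsection{Optimality of the Factor Three}
Let $\theta\in(0,1/3)$ and $\sigma\in(0,1-3\theta]$. Consider
\begin{equation}\label{eq:scalar}
x^+=bu+w,\quad\W=[-\theta,\theta],\quad\Z=[-1,1]^2,
\end{equation}
with $x(0)=0$ and true value $b=1$. The initial samples are $(x,u,x^+)=(\pm\sigma,\sigma,\sigma+\theta)$, and $\C_0=\{[0\ b]\mid1\le b\le1+2\theta/\sigma\}$. Then $\Hh_0=\sigma\Z$ and $\Rr_0=\Z$. Assumptions \ref{as:tube} and \ref{as:cover} hold with $K=0$ and $\E=\W$.

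For $\gamma\in[1,1/\theta)$, let $u_f:=1-\gamma\theta$. The sequence $v=(u_f,0,\dots,0)$ is $\gamma$-feasible, with $R_v=u_f/\sigma$.

\begin{theorem}\label{thm:three}
Let the true system \eqref{eq:scalar} be driven by $w=\theta\sgn u$.
\begin{enumerate}
\item The $j$th nonzero input of every safe controller satisfies
\[
u_f/|u|\ge y_\infty+q^j(R_v-y_\infty),
\]
where $q$ and $y_\infty$ are evaluated at $\rho=1$.
\item Let $\gamma<3$ and $l(h)=|u-u_f|$. Then $J(\gamma,\gamma)=0$, but every safe controller has $l(h(k))\ge(3-\gamma)\theta$ for all $k$.
\item In the setting of the second statement, suppose that a randomized controller reaches $l<(3-\gamma)\theta$ with probability $P$. Then it violates \eqref{eq:con} with probability at least $P$ for another system in $\C_0$, under a disturbance that is a fixed function of the input.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $m_j$ be the largest magnitude among $\sigma$ and the first $j$ nonzero inputs. The system $b=1+2\theta/m_j$ belongs to $\C_0$. Its residuals so far are $\theta\sgn u-2\theta u/m_j\in\W$, so it could have produced the same measurements. A safe controller must therefore choose its next nonzero input with $b|u|+\theta\le1$, that is,
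\[
|u|\le f(m_j),\qquad f(m):=\frac{1-\theta}{1+2\theta/m}.
\]
The function $f$ is increasing, and $m\le f(m)\le1-3\theta$ for $0<m\le1-3\theta$. By induction, $m_j\le f^j(\sigma)\le1-3\theta$, where $f^j$ is the $j$th iterate. At $\rho=1$, we have $u_f/f(m)=\Phi(u_f/m)$, which proves the first statement.

The constant input $u_f$ keeps the true system in $\Z$ for disturbances in $\gamma\W$. Together with $m_j\le1-3\theta$, this proves the second statement.

For the third, take $b=1+2\theta/(1-3\theta)$. Let $w=\theta\sgn u-(b-1)u$ if $|u|\le1-3\theta$, and $w=\theta\sgn u$ otherwise. This disturbance lies in $\W$. The measurements agree with those of the true system until an input with $|u|>1-3\theta$ is applied, which happens with probability at least $P$. At that step, $|x^+|=b|u|+\theta>1$.
\end{IEEEproof}

Thus \eqref{eq:curve} is attained at every trial in the limit $\rho\to1$, and no $\gamma<3$ is possible, however small $\theta$ is. The factor $\beta$ cannot be below one either. For \eqref{eq:scalar} and $l(h)=|x|$, we have $J(\gamma,\beta)=\beta\theta$, while the disturbance can force $|x|\ge\theta$ at every step.

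\subsection{Learning Time}
For a fixed factor, the bound \eqref{eq:M} is exponential in the dimension. This cannot be avoided.

\begin{theorem}\label{thm:time}
Let $\gamma>3$, $0<\theta\le1/\gamma$, and $n\ge2$. There is a problem with $n_x=1$, $n_u=n+1$, $\Omega=\lceil1/\theta\rceil$, and $R=2+\gamma\sqrt n$, in which Assumptions \ref{as:tube} and \ref{as:cover} hold for every system in $\C_0$, with the following property. For every safe controller and every integer $T<\frac12e^{n/(2\gamma^2)}$, some system in $\C_0$ and some disturbance in $\W$ give $J(\gamma,\gamma)=0$ and $l(h(k))\ge\theta$ for all $k<T$.
\end{theorem}
\begin{IEEEproof}
Write $u=(u_0,u')\in\mathbb{R}\times\mathbb{R}^n$. Let $\C_0$ consist of the systems
\[
x^+=u_0-\gamma\theta\,c^\top u'+w,\quad\|c\|_2\le1,\quad|w|\le\theta.
\]
Take $x(0)=0$, $\Z=\{|x|\le1,\,|u_0|\le1,\,\|u'\|_2\le1\}$, and $l(h)=|u_0-1|$. The initial vectors $h$ are the coordinate vectors, with those of $u'$ divided by $\gamma$, and the recorded successors are $x^+=u_0$. All systems in $\C_0$ explain these samples. Both assumptions hold with $K=0$ and $\E=\W$, since $\F\subseteq\theta(\Z\cap\Hh_0)$. If $\|c\|_2=1$, the constant input $(1,c)$ shows that $J(\gamma,\gamma)=0$.

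Run the controller with $c=0$ and $w=0$. Safety forces $|u_0(k)|\le1-\theta$, so $l\ge\theta$ on this run. For $c$ uniform on the unit sphere and a fixed $\|u'\|_2\le1$, the event $|c^\top u'|>1/\gamma$ has probability at most $2e^{-n/(2\gamma^2)}$ \cite[Lemma 2.2]{Ball}. By the union bound, some unit vector $c$ satisfies $|c^\top u'(k)|\le1/\gamma$ for all $k<T$. For this system, the disturbance $w(k)=\gamma\theta\,c^\top u'(k)\in\W$ reproduces the first $T$ steps of the run.
\end{IEEEproof}

A larger factor removes the exponential. Take $\rho=\sqrt{8n_p}$, $\beta=2\rho$, and $\gamma=8\rho$, and suppose that $\theta\le1/(20\rho)$. Then \eqref{eq:gamma} holds, and Theorem \ref{thm:main} applies with $M=2n_p\ln(2R+1)$.

\section{Illustrative Examples}\label{sec:examples}
The following examples are analytical.

\subsection{Speed of Learning}
Let $R=100$, $\theta=0.02$, and $\rho=1.1$, and let a $4$-feasible command sequence be requested repeatedly. Then $\Phi(y)=(0.044y+0.92)/0.978$, and \eqref{eq:curve} gives
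\[
s_1\ge0.18,\qquad s_2\ge0.84,\qquad s_3=1.
\]
The third request is executed in full, for every such system and every disturbance. This is a worst-case counterpart of the behavior seen in the simulation of \cite{Feng}.

\subsection{Failure of Passive Learning}
Consider $x^+=u_1+bu_2+w$ with $|w|\le\theta<1/3$, $|x|\le1$, and $|u_i|\le2$. Suppose that $b\in[-3,3]$ is known and the true value is $-1$. The desired input $u_f=(2,2)$ has zero nominal state response, so it is $(1/\theta)$-feasible.

The inputs that are safe for all $b$ satisfy $|u_1|+3|u_2|\le1-\theta$. The one closest to $u_f$ is $(1-\theta,0)$, because $(1+\theta,2)$ lies in the cone generated by $(1,\pm3)$. This input carries no information on $b$. A controller that always applies the closest safe input therefore stays there forever, even if it keeps all data. Algorithm \ref{alg:request} scales $u_f$ instead, and executes it after finitely many trials.

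\subsection{Necessity of Assumption \ref{as:cover}}
Consider
\[
x_1^+=w_1,\quad x_2^+=u+w_2,\quad x_3^+=ax_1+x_2+w_3,
\]
with $\|w\|_\infty\le\bar w$, $\Z=[-1,1]^4$, and $x(0)=0$. Let $a\in\{0,\bar a\}$ with $\bar a>0$, and let the true value be zero. For small $\bar w$, Assumption \ref{as:tube} holds with $K=0$, a box $\E$, and $\theta=(\bar a+2)\bar w$.

For the true system, the constant input $1-2\gamma\bar w$ satisfies \eqref{eq:con} under disturbances in $\gamma\W$. If $w=0$, however, the two systems produce the same data, and a safe controller must keep $u\le1-(\bar a+2)\bar w$. Hence $\gamma\ge1+\bar a/2$ is necessary for matching that input. This bound can be arbitrarily large while $\theta$ is arbitrarily small.

\section{Conclusion}
We studied closed-loop learning for linear systems with hard convex constraints and arbitrary bounded disturbances. Given a robustly stabilizing gain with relative tube size $\theta<1/3$, safe learning costs a factor of three in the tube, and this is sharp in the worst case. Against arbitrary controllers that know the system, under the coverage assumption and for $\theta<1/10$, the worst-case factor on the disturbance lies between $3$ and $3/(1-10\theta)$ for the constraints, and is one for the ultimate cost. The exact dependence on $\theta$ and an efficient implementation of the exploration phase remain open.

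\section*{Appendix}
\subsection{Proof of Lemma \ref{lem:count}}
\begin{IEEEproof}
Write $n:=n_p$. By Lemma \ref{lem:hull} and \eqref{eq:R}, every closed-loop sample lies in $(2R+1)\G_0$. Hence $\G_0\subseteq\G\subseteq(2R+1)\G_0$ at all times. Let $p\notin\rho\G$ and $\G':=\aco(\G\cup\{p\})$.

There is a linear functional $\varphi$ with $|\varphi|\le1$ on $\G$ and $\varphi(p)>\rho$. The map $z\mapsto p/\rho+(1-1/\rho)z$ sends $\G'\cap\{\varphi\ge0\}$ into $\G'\cap\{\varphi>1\}$. By symmetry,
\[
\vol(\G'\setminus\G)\ge(1-1/\rho)^n\vol\G'.
\]
Each stored sample thus increases $\ln\vol\G$ by at least $(1-1/\rho)^n$. The total increase is at most $n\ln(2R+1)$.

For $\rho^2\ge8n$, we use a rank-one determinant update, as in \cite[Theorem 1]{Feng}. Let $\{z\mid z^\top P^{-1}z\le1\}$ be a centered ellipsoid of largest volume in $\G$. Then $p^\top P^{-1}p>\rho^2$. Set $P':=(1-1/n)P+pp^\top/n$. Since $z^\top P'z\le\max\{z^\top Pz,(z^\top p)^2\}$ for all $z$, the ellipsoid of $P'$ lies in $\G'$. Moreover,
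\[
\frac{\det P'}{\det P}=\Big(1-\frac1n\Big)^{n-1}\Big(1-\frac1n+\frac{p^\top P^{-1}p}{n}\Big)\ge\frac8e>e.
\]
The logarithm of the largest inscribed volume thus increases by at least $1/2$ per sample, and by at most $n\ln(2R+1)$ in total.
\end{IEEEproof}

\subsection{Proof of Corollary \ref{cor:scratch}}
\begin{IEEEproof}
Below, $c$ and $C$ denote positive constants that depend only on $\mathcal{P}$, $\W_1$, and $\Z$. For $\Delta\in\mathcal{P}$, let $K_\Delta$ and $P_\Delta$ be the gain and the Riccati matrix of the linear quadratic regulator with unit weights. They are continuous in $\Delta$. By compactness, there are $\lambda<1$ and $\varepsilon>0$ such that $A+BK_\Delta$ is a $\lambda$-contraction in the norm $|x|_\Delta:=(x^\top P_\Delta x)^{1/2}$ whenever $\|[A\ B]-\Delta\|_2\le\varepsilon$.

Fix a finite input sequence that is persistently exciting of order $n_x+1$, and apply it with amplitude $\sigma$. For a controllable system without disturbance, the resulting matrix of vectors $h$ has full row rank \cite[Corollary 2]{Willems}. Its smallest singular value is at least $c\sigma$ on $\mathcal{P}$, by compactness. The disturbance changes the matrix by at most $C\bar w$. Thus, for small $\bar w/\sigma$, the set $\Hh_0$ contains a ball of radius $c\sigma$ about the origin.

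Let $\C_0$ consist of the systems in $\mathcal{P}$ that explain these data. By Lemma \ref{lem:hull}, its diameter is at most $C\bar w/\sigma$, which is below $\varepsilon$ for small $\bar w/\sigma$. Choose any $\Delta\in\C_0$, set $K:=K_\Delta$, and let $\E$ be the $|\cdot|_\Delta$-ball of radius $2\max_{w\in\W}|w|_\Delta/(1-\lambda)$. Then \eqref{eq:rpi} holds, and the input $u=Kx$ brings the state into $\E$ in finite time.

During the experiment and this transient, $\|h\|_2\le C\sigma$. Hence \eqref{eq:con} holds for a small fixed $\sigma$. Afterwards, $\F\subseteq\theta(\Z\cap\Hh_0)$ with $\theta=C\bar w/\sigma$, so both assumptions hold and $\theta\to0$ as $\bar w\to0$. Choose $1<\rho<\beta'\le\min\{\beta,2\}$ with $\beta'+2\rho<\gamma$. For small $\bar w$, Theorem \ref{thm:main} applies with $\beta'$ in place of $\beta$, and $J(\gamma,\beta')\le J(\gamma,\beta)$.
\end{IEEEproof}

\end{document}
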